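\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\tX}{\mathcal X}\newcommand{\tC}{\mathcal C}
\newcommand{\tR}{\mathcal R}\newcommand{\tF}{\mathcal F}
\newcommand{\tV}{\mathcal V}\newcommand{\tS}{\mathcal S}
\newcommand{\tT}{\mathcal T}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}
\newcommand{\T}{\top}\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{Tr}

\title{Trapping HOQRI: QR Steps Cannot Replace the SVD in\\ Low Multilinear Rank Approximation of Sparse Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order QR iteration (HOQRI) computes a Tucker decomposition by replacing each singular value decomposition (SVD) in higher-order orthogonal iteration with one QR step. We ask whether these steps eventually find the leading singular vectors from a typical starting point, as they do for a fixed matrix. They need not. For every $\eps>0$ and every target rank $K\times K\times K$ with $K\ge4$, we construct a sparse tensor on which randomly initialized HOQRI is trapped with probability at least $1-\eps$. All of its limit points are strict saddles, and it attains at most a fraction $\eps$ of the optimal objective. Yet at every iterate after the second sweep, one SVD update would attain a fraction $1/2-\eps$. Such traps also exist for HOSVD initialization and for any fixed number of QR steps per update. They are caused by a factor column that carries no weight in the limit and never stops rotating. Any positive shift of the QR step restores saddle avoidance.
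\end{abstract}

\section{Introduction}

The Tucker decomposition approximates a tensor by a small core and one orthonormal factor per mode \cite{kolda}. Its standard algorithm, higher-order orthogonal iteration (HOOI) \cite{hooi}, repeatedly replaces a factor with the leading left singular vectors of an intermediate matrix. For large and sparse data, Sun, Bhat, Wang and Huang \cite{hoqri} advocate higher-order QR iteration (HOQRI), which never stores this matrix and takes a single step of orthogonal iteration in place of its SVD. Their analysis shows that the objective is monotone and that the limit points are stationary.

Stationarity means that each factor spans \emph{some} singular subspace of its intermediate matrix, whereas HOOI computes the \emph{leading} one. One would expect the difference to disappear in the long run. A missed singular direction is amplified by every QR step, so it ought to stay hidden only for exceptional starting points. In this paper we ask whether that is true, and show that it is false. The missed direction can move from sweep to sweep, so that whatever one step amplifies, the next step removes.

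We prove three results. First, there is a small sparse tensor on which all limit points of HOQRI are strict saddles, for an open set of starting points (Theorem~\ref{thm:trap}). The objective is then smaller, by any prescribed factor, than what one SVD update would give. The trap survives all small perturbations that preserve a certain set of zeros, and it exists for any fixed number of QR steps per update. For target rank $4\times4\times4$, the tensor has size $7\times10\times6$ and at most $23$ nonzeros. Second, neither of the two initializations suggested in \cite{hoqri} offers protection. There are tensors on which a random start is trapped with probability arbitrarily close to one, and tensors on which the higher-order SVD (HOSVD) start is trapped (Theorem~\ref{thm:init}). Finally, standard tools show that an arbitrarily small shift restores the expected behavior on every tensor (Theorem~\ref{thm:shift}).

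\section{Preliminaries}

This section fixes notation and reviews the two algorithms. We work with third-order tensors and in exact arithmetic. Examples of higher order follow by appending modes of size one.

\subsection{Tensors and notations}

Calligraphic letters denote tensors. As in \cite{kolda}, $X_{(n)}$ is the mode-$n$ unfolding of $\tX$ and $\times_n$ is the mode product. We write $\tX\times\{B_1,B_2,B_3\}$ for the product in all three modes. The symbols $e_j$ and $E_{jk}=e_je_k^\T$ denote unit vectors and matrix units.

\medskip\noindent\textbf{Norms.}
The Euclidean norm is $\|\cdot\|$. The spectral norm is $\|\cdot\|_2$; for a tensor, it is the largest value of the associated trilinear form on three unit vectors.

\medskip\noindent\textbf{Complex coordinates.}
All tensors are real, but we sometimes identify a pair of coordinates with $\C$, with inner product $\ip{s}{x}=\re(\bar sx)$. For $|u|=1$, the projection $P_us=u\ip us$ is applied entrywise to complex arrays.

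\medskip\noindent\textbf{Padding.}
To \emph{pad} a tensor is to append zero slices to it. Factors are padded with zero rows.

\subsection{Tucker decomposition}

Given $\tX\in\R^{I_1\times I_2\times I_3}$ and a target rank $(K_1,K_2,K_3)$, the problem is to maximize
\[
f(\{U\})=\|\tX\times\{U_1^\T,U_2^\T,U_3^\T\}\|^2
\]
over $U_n\in\R^{I_n\times K_n}$ with $U_n^\T U_n=I$. Let $f_{\sup}$ be the maximum. Let $Y_n$ be the mode-$n$ unfolding of $\tX$ multiplied by $U_m^\T$ in both modes $m\ne n$. HOOI replaces $U_n$ with $K_n$ leading left singular vectors of $Y_n$. HOQRI replaces it with an orthonormal basis of
\[
A_n=Y_nY_n^\T U_n ,
\]
which does not decrease $f$ \cite[Theorem 1]{hoqri}. We allow this update to be repeated a fixed number $J\ge1$ of times before moving to the next mode, so HOQRI proper is the case $J=1$. A \emph{sweep} treats modes $1,2,3$ in this order. Only column spaces matter, so we choose bases freely. \emph{Random initialization} means orthonormalizing independent standard Gaussian matrices. \emph{HOSVD initialization} takes the leading left singular vectors of each $X_{(n)}$ \cite{hosvd}.

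The same sequence of subspaces arises in TUCKALS3 of Kroonenberg and de Leeuw \cite{kdl}, in its Gram--Schmidt version \cite{gs}, and in the polar decomposition method of Li and Zhang \cite{lizhang}. Our results therefore apply to these methods as well.

\section{Problem Statement}

A point is \emph{stationary} if the columns of each $A_n$ lie in the span of $U_n$. It is a \emph{strict saddle} if, in addition, the Riemannian Hessian of $f$ has a positive eigenvalue. A stationary point at which some $U_n$ does not span a leading singular subspace of $Y_n$ is a strict saddle. Indeed, rotating a singular vector inside the span by an angle $\theta$ toward a better one outside raises $f$ by a positive multiple of $\sin^2\theta$.

For HOOI, Xu \cite{xu} shows that limit points with singular value gaps consist of leading subspaces. For the one-step iteration, the convergence results of \cite{kdl,lizhang,hoqri} and the recent analysis of Li, Wang and Yang \cite{lwy} concern stationarity. Almost sure avoidance of strict saddles is known for many first-order methods \cite{lee}, including a shifted power method \cite{kp} and a gradient method for symmetric Tucker decomposition \cite{jkkw}. These results suggest that HOQRI avoids them too.

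The closest negative results that we know are the ``apocalypses'' of Levin, Kileel and Boumal \cite{lkb} and their Tucker analogue in Gao, Peng and Yuan \cite{gpy}. There, a gradient method started at a specially chosen point loses rank in the limit and overlooks a direction of improvement. Our examples also lose rank. What is new is that the limit points are strict saddles of the smooth objective $f$, and that they attract an open set of starting points, which can have probability close to one. The following definition describes the failure.

\begin{definition}\label{def:trapped}
A run of HOQRI is \emph{$\eps$-trapped} if every matrix $A_n$ that it forms has full column rank and the following hold.
\begin{enumerate}
\item[(a)] The approximations $\tX\times\{U_1U_1^\T,U_2U_2^\T,U_3U_3^\T\}$ converge linearly, and every limit point of the factors is a strict saddle.
\item[(b)] Every iterate has $f\le\eps f_{\sup}$.
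\item[(c)] At every iterate after the second sweep, one HOOI update of $U_2$ would give $f\ge(\frac12-\eps)f_{\sup}$.
\item[(d)] In every sweep after the second, the largest principal angle between the old and new span of $U_1$ exceeds $\pi/2-\eps$.
\end{enumerate}
\end{definition}

Throughout the construction we assume
\begin{equation}\label{eq:ranks}
K_n\ge4,\qquad K_n-1\le\prod_{m\ne n}(K_m-2),\qquad n=1,2,3.
\end{equation}
This includes $(K,K,K)$ for all $K\ge4$, and every third-order target rank tested in \cite{hoqri}.

\section{Proposed Construction}

Call the first $K_1-1$, $K_2$ and $K_3$ indices of the three modes \emph{inner}, and all others \emph{outer}. Note that mode 1 has one inner index fewer than its target rank. A tensor is \emph{admissible} if every entry with exactly one outer index is zero. This constrains at most $(I_1+I_2+I_3)\max_nK_n^2$ entries. We write $\tC$ for the inner block and $\tR^{mn}$ for the block in which exactly the modes $m$ and $n$ are outer. We put $\Lambda_n=C_{(n)}C_{(n)}^\T$.

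\subsection{Tensor description}

The tensor $\tX_0$ depends on $h\in(0,\frac12)$, $\kappa>1$, $\sigma\in(0,1]$, and a complex number $\omega$ with $|\omega|=1$. These will be chosen in Section~\ref{sec:analysis}. Put
\[
\gamma=\eta^2=(h^3/2)^{1/J},\qquad \nu=\frac{1-2\omega}4,\qquad c_2=-2\omega\nu^2,\qquad c_1=-2\omega\nu-\nu^2-c_2,\qquad w=K_3,
\]
with $\eta>0$. Write vectors of the three modes as
\[
(p;y,b)\in\R^{K_1-1}\times\C^2,\qquad(q;s,x,a)\in\R^{K_2}\times\C^3,\qquad(r;z)\in\R^{K_3}\times\C.
\]
Then $\tX_0$ is the admissible tensor with trilinear form
\begin{equation}\label{eq:X0}
\begin{aligned}
\tC(p,q,r)&+h^2\big[r_1\ip y{s+x}+q_1\ip yz+p_1\ip s{c_1z}+p_1\ip x{c_2z}\big]\\
&+\eta\,r_2\ip bs+\kappa\,r_w\ip ba .
\end{aligned}
\end{equation}
It has at most $18$ nonzeros outside $\tC$. It is invariant under the \emph{rotations} that multiply all six complex coordinates by the same number of modulus one.

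In the inner block, $\tC(1,1,1)=1$ and all other entries with an index equal to $1$ vanish. Hence $\Lambda_n=1\oplus\tilde\Lambda_n$. The remaining entries form a fixed tensor $\tilde\tC$ whose last mode-3 slice has been multiplied by $\sigma$. We require
\begin{equation}\label{eq:C}
\tilde\Lambda_1\succ0\ \text{ and }\ \tilde\Lambda_2\succeq h^{-3}I\quad\text{at }\sigma=0,\qquad\qquad\tilde\Lambda_3\succeq I\quad\text{at }\sigma=1 .
\end{equation}
By \eqref{eq:ranks}, the three unfoldings involved have full row rank for a generic $\tilde\tC$, so a large multiple of it satisfies \eqref{eq:C}. For rank $(4,4,4)$ one can take $\tC(2,2,2)=\tC(2,3,3)=\tC(3,4,2)=h^{-3/2}$ and $\tC(2,4,4)=\sigma h^{-3/2}$. All three matrices $\Lambda_n$ are positive definite when $\sigma>0$.

\subsection{The first-order model}

We describe the factors by a \emph{state} $\xi=(\Xi_1,\Xi_2,\Xi_3,v)$, through
\[
\operatorname{span}U_1=\operatorname{span}\begin{bmatrix}I&0\\ \Xi_1&v\end{bmatrix},\qquad
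\operatorname{span}U_n=\operatorname{span}\begin{bmatrix}I\\ \Xi_n\end{bmatrix}\quad(n=2,3),
\]
where the rows are split into inner and outer, $\|v\|=1$, and $\Xi_1^\T v=0$. Factors whose inner rows have full row rank determine their state up to the sign of $v$. We call $v$ the \emph{spare column}.

Let $\tX$ be admissible, and let $\Pi$ be the orthogonal projector onto the null space of $C_{(1)}$. Define
\[
\tF=\tR^{12}\times_2\Xi_2^\T+\tR^{13}\times_3\Xi_3^\T,\qquad
\tV=\tC\times_1\Xi_1+\tF\times_1vv^\T,\qquad D=F_{(1)}\Pi .
\]
The \emph{model updates} of the three modes are
\begin{align}
v^+&=\frac{DD^\T v}{\|DD^\T v\|},\qquad \Xi_1^+=(I-v^+v^{+\T})F_{(1)}C_{(1)}^\T\Lambda_1^{-1},\label{eq:m1}\\
\Xi_2^+\Lambda_2&=R^{12}_{(2)}V_{(2)}^\T+R^{23}_{(2)}(\tC\times_3\Xi_3)_{(2)}^\T,\label{eq:m2}\\
\Xi_3^+\Lambda_3&=R^{13}_{(3)}V_{(3)}^\T+R^{23}_{(3)}(\tC\times_2\Xi_2)_{(3)}^\T .\label{eq:m3}
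\end{align}
They commute with multiplying all $\Xi_n$ by a positive number. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:model}
Let $\tX$ be admissible, with $\|\tX\|_2\le M$ and all $\Lambda_n\succeq I/M$. Let $\delta=\max_n\|\Xi_n\|>0$ be sufficiently small. If $n=1$, assume also that $\|DD^\T v\|\ge\delta^2/M$. Then $A_n$ has full column rank, and the HOQRI update of mode $n$ agrees with the model update up to $O(\delta^2)$ in $\Xi_n$ and $O(\delta)$ in $v$. The constants and the threshold for $\delta$ depend only on $M$ and the target rank.
\end{lemma}

\subsection{Intuition}

The last term of \eqref{eq:X0} holds almost all of the energy of $\tX_0$. If the spare column is a unit vector $u$ in the $b$-plane, then $Y_2$ has a singular value near $\kappa$, with singular vector near $u$ in the $a$-plane. An SVD finds it at once. A QR step only multiplies the $a$-component of $U_2$ by roughly $\kappa^2P_u$. If $u$ turns by an angle $\theta$ between sweeps, the net amplification is $\kappa^2\cos\theta$, which is small when $\theta$ is close to a right angle.

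The other terms make $u$ turn. Those in brackets cause the $s$-component of $U_2$ to spiral into zero, and the term with $\eta$ aligns the spare column with that component. The normalization in \eqref{eq:m1} converts a vanishing spiral into a rotation that never slows down. The parameter $\omega$ sets the angle, and a small $\sigma$ keeps $a$ from growing through $\Xi_1$. The mechanism resembles the rotating saddle trap of mechanics \cite{kl}, except that here the algorithm generates the rotation itself, while increasing its objective monotonically.

\section{Convergence Analysis}\label{sec:analysis}

We first find an attracting spiral of the model. We then transfer it to HOQRI, and finally steer the standard initializations into it.

\subsection{Convergence of the model}

For $\tX_0$, denote the complex rows of $\Xi_2$ by $s,x,a\in\C^{K_2}$ and that of $\Xi_3$ by $z\in\C^{K_3}$, all written as column vectors. Write $v=(v_y,v_b)$. Let $\Phi$ be one sweep of the model for $\tX_0$. It is defined by \eqref{eq:m1}--\eqref{eq:m3} whether or not the constraints on the state hold.

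A state with $s_1\ne0$ is \emph{normalized} by dividing all $\Xi_n$ by $|s_1|$ and then applying the rotation that makes $s_1=1$. Denote the result by $\hat\xi$. Let $\hat\Phi$ be $\Phi$ followed by normalization. It is a real smooth map on an open subset of $\{s_1=1\}$.

\begin{lemma}\label{lem:spiral}
There is an $h$ with the following property. For every $\tilde\tC$ satisfying \eqref{eq:C} and every $\kappa>1$, there are $\omega$ and $\sigma$ such that $\hat\Phi$ has a fixed point $\xi^*$ at which its Jacobian has spectral radius less than one. At $\xi^*$, all entries of $\Xi_2$ and $\Xi_3$ other than $s_1,x_1,z_1$ vanish, and $v=(0,|\lambda|/\lambda)$. Here $\lambda$ is the $s_1$-coordinate of $\Phi(\xi^*)$, and
\begin{equation}\label{eq:lambda}
|\lambda|<\tfrac14,\qquad0<\re(1/\lambda)<\kappa^{-2J}.
\end{equation}
\end{lemma}

\begin{proof}
Call $s_1,x_1,z_1$ the \emph{principal} coordinates. Write $\tilde s=s-s_1e_1$, and similarly $\tilde x$ and $\tilde z$. Call $\tilde s,\tilde x,\tilde z,a$ the \emph{transversal} coordinates, and let $\tau$ be their norm. We compute one sweep up to $O(\tau^2)$, locally uniformly on the set where $\ip{s_1}{v_b}>0$. Put
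\[
u=s_1/|s_1|,\qquad y_1=h^2(s_1+x_1+z_1),\qquad B=\eta\tilde se_2^\T+\kappa ae_w^\T .
\]

\emph{Mode 1.} Regard the $y$- and $b$-rows of $\tF$, $D$ and $\tV$ as complex $K_2\times K_3$ matrices. The projector $\Pi$ removes the span of the mode-1 slices of $\tC$. So it annihilates $E_{11}$, fixes all other $E_{1k}$ and $E_{j1}$, and preserves the span of the remaining matrix units. From \eqref{eq:X0},
\begin{align*}
F_y&=h^2\big((s+x)e_1^\T+e_1z^\T\big),&F_b&=\eta s_1E_{12}+B,\\
D_y&=F_y-y_1E_{11},&D_b&=\eta s_1E_{12}+\Pi B .
\end{align*}
The column of $D$ with index $(1,2)$ is $d=(h^2z_2,\eta s_1)$, and all other columns are $O(\tau)$. Hence $DD^\T=dd^\T+O(\tau^2)$. After any number $J\ge1$ of updates, the spare column is therefore
\begin{equation}\label{eq:v}
v^+=\Big(\frac{h^2z_2}{\eta|s_1|},\,u\Big)+O(\tau^2).
\end{equation}

\emph{Modes 2 and 3.} Let primes denote current values later in the sweep, while unprimed quantities keep their values from its start. By \eqref{eq:m1},
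\[
V_{(1)}=F_{(1)}-D+v^+v^{+\T}\big(F'_{(1)}-F_{(1)}+D\big).
\]
As long as the transversal coordinates are $O(\tau)$, which the formulas below confirm by induction, \eqref{eq:v} gives
\begin{align}
V_y&=y_1E_{11}+h^2z_2\frac{\ip u{s_1'}}{|s_1|}E_{12}+O(\tau^2),\label{eq:Vy}\\
V_b&=P_u(\eta s_1'E_{12}+B')+(I-P_u)(I-\Pi)B+O(\tau^2)\quad\text{outside the $(1,1)$ entry}.\label{eq:Vb}
\end{align}
The $(1,1)$ entry of $V_b$ is never used, because \eqref{eq:m2} and \eqref{eq:m3} read
\begin{equation}\label{eq:updates}
\begin{aligned}
\Lambda_2s^+&=h^2(V_ye_1+c_1z_1e_1)+\eta V_be_2,&\qquad\Lambda_2a^+&=\kappa V_be_w,\\
\Lambda_2x^+&=h^2(V_ye_1+c_2z_1e_1),&\Lambda_3z^+&=h^2\big(V_y^\T e_1+(\bar c_1s_1'+\bar c_2x_1')e_1\big).
\end{aligned}
\end{equation}

\emph{Principal coordinates.} If $\tau=0$, the transversal coordinates remain zero, and the result of the sweep does not depend on the initial $\Xi_1$ and $v$. Each update of mode 2 sends $s_1'$ to $\phi+\gamma P_us_1'$, where $\phi=h^2(y_1+c_1z_1)$. The whole sweep thus gives
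\begin{equation}\label{eq:principal}
\begin{gathered}
s_1^+=\phi+(\gamma+\dots+\gamma^{J-1})P_u\phi+\tfrac12h^3s_1,\qquad x_1^+=h^2(y_1+c_2z_1),\\
z_1^+=h^2(y_1+\bar c_1s_1^++\bar c_2x_1^+).
\end{gathered}
\end{equation}
This map does not depend on $\tilde\tC$, $\kappa$ or $\sigma$. Use the coordinates $(s_1,x_1,z_1/h)$ and divide the map by $h^3$. As $h\to0$, it converges in $C^1$ on compact subsets of $\{s_1\ne0\}$, uniformly in $\omega$, to the complex linear map
\[
L=\begin{bmatrix}\frac12&0&c_1\\0&0&c_2\\1&1&0\end{bmatrix},\qquad
\det(\zeta I-L)=\zeta^3-\tfrac12\zeta^2-(c_1+c_2)\zeta+\tfrac12c_2=(\zeta-\omega)(\zeta-\nu)^2 .
\]
Since $|\nu|\le\frac34$, the eigenvalue $\omega$ is simple and dominant. Neither $\omega$ nor $\nu$ equals $\frac12$, so $c_1\ne0$. It follows from the first two rows of $L$ that the dominant eigenvector has a nonzero first coordinate. After normalization it is a fixed point whose Jacobian has spectral radius $|\nu|$.

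By the implicit function theorem and compactness of the unit circle, for small $h$ the normalization of \eqref{eq:principal} also has a fixed point with spectral radius less than one. It depends continuously on $\omega$, and its multiplier $\lambda=s_1^+/s_1$ satisfies $|\lambda/h^3-\omega|<\frac14$. Fix such an $h<\frac12$ with $\gamma\le\frac14$. Then $\frac34h^3<|\lambda|<\frac14$. Moreover, $\re(1/\lambda)$ is positive at $\omega=1$ and negative at $\omega=-1$, so some $\omega$ gives \eqref{eq:lambda}.

Since $\re\lambda>0$, the vector $v=(0,|\lambda|/\lambda)$ satisfies $\ip1{v_b}>0$. Together with the principal fixed point, and the normalized $\Xi_1$ produced by \eqref{eq:m1}, it forms a fixed point $\xi^*$ of $\hat\Phi$.

\emph{Transversal coordinates.} The Jacobian at $\xi^*$ has zero columns for $\Xi_1$ and $v$, and it is block triangular because $\{\tau=0\}$ is invariant. It remains to show that the linearized sweep of the transversal coordinates, divided by $\lambda$, has spectral radius less than one. Here $u=s_1=1$. By \eqref{eq:Vy}--\eqref{eq:updates}, this linear map splits into three blocks, acting on $\tilde x$, $\tilde z$ and $(\tilde s,a)$.

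The first block is zero. The second is $\tilde z^+=h^4(\re\lambda)z_2\Lambda_3^{-1}e_2$. The entry $(\Lambda_3^{-1})_{22}$ does not depend on $\sigma$, and is at most $1$ by \eqref{eq:C}. After division by $\lambda$, this block has spectral radius at most $h^4$.

The third block depends on $\sigma$ only through $\Pi$ and $\Lambda_2^{-1}$, which are continuous on $[0,1]$. So it suffices to treat $\sigma=0$ and then take $\sigma>0$ small. At $\sigma=0$, the last column of every mode-1 slice of $\tC$ is zero. Hence $(I-\Pi)B=\eta(I-\Pi)(\tilde se_2^\T)$, and this matrix has zero last column. One update of mode 2 becomes
\[
a'\ \mapsto\ \kappa^2\Lambda_2^{-1}P_ua',\qquad
\tilde s'\ \mapsto\ \gamma\Lambda_2^{-1}\Big(P_u\tilde s'+(I-P_u)\big[(I-\Pi)(\tilde se_2^\T)\big]e_2\Big).
\]
The new $\tilde s'$ has norm at most $\gamma h^3(\|\tilde s'\|+\|\tilde s\|)$ by \eqref{eq:C}. Induction on the updates gives $\|\tilde s^+\|\le\frac12h^3\|\tilde s\|\le\frac23|\lambda|\|\tilde s\|$. The normalized sweep of $a$ is
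\[
a\ \mapsto\ \lambda^{-1}\kappa^{2J}\Lambda_2^{-J}\re a .
\]
Its nonzero eigenvalues are those of $\kappa^{2J}\re(1/\lambda)\Lambda_2^{-J}$. They lie in $(0,1)$ by \eqref{eq:lambda} and $\Lambda_2\succeq I$.
\end{proof}

\subsection{Convergence to strict saddle points}

The constants in the next theorem do not depend on the size of the tensor. We will need this for Theorem~\ref{thm:init}.

\begin{theorem}\label{thm:trap}
Assume \eqref{eq:ranks}, and let $J\ge1$ and $0<\eps<\frac14$. There are a tensor $\tX_0$ of size $(K_1+3)\times(K_2+6)\times(K_3+2)$, factors $\{U^\circ\}$, and $\eps_0>0$ with the following property. Pad $\tX_0$ and $\{U^\circ\}$ to any size. If $\tX$ is admissible and
\[
\|\tX-\tX_0\|_2<\eps_0,\qquad\|U_nU_n^\T-U_n^\circ U_n^{\circ\T}\|<\eps_0\quad(n=1,2,3),
\]
then HOQRI on $\tX$ started at $\{U\}$ is $\eps$-trapped.
\end{theorem}

\begin{proof}
Fix $h$ as in Lemma~\ref{lem:spiral}, and then $\tilde\tC$. Let $c_0-1$ bound the norm of $\tX_0$ without its last term, for all $\omega$ and $\sigma$. Choose $\kappa>c_0$ so large that
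\begin{equation}\label{eq:kappa}
c_0^2\le\eps(\sqrt2\kappa-c_0)^2,\qquad(\kappa-1)^2\ge(\tfrac12-\eps)(\sqrt2\kappa+c_0)^2,\qquad\kappa^{-2}<\sin\eps .
\end{equation}
Then take $\omega$ and $\sigma$ from the lemma. All constants below may depend on these choices, but not on the padding.

\emph{A trapping region.} By Lemma~\ref{lem:spiral}, there are a norm $\|\cdot\|_*$ and $\vartheta<1$ such that
\begin{equation}\label{eq:contract}
\|\hat\Phi(\xi)-\xi^*\|_*\le\vartheta\|\xi-\xi^*\|_*
\end{equation}
near $\xi^*$. Let rotations act trivially on padding coordinates. The map $\hat\Phi$ ignores these coordinates and returns zero in them. So \eqref{eq:contract} remains true if we extend $\|\cdot\|_*$ by taking the maximum with their Euclidean norm. For small $\rho,\rho'>0$, let $\mathfrak T$ be the set of factors that have a state with
\[
0<|s_1|<\rho',\qquad\|\hat\xi-\xi^*\|_*<\rho .
\]

Consider a sweep from such a state. Rotating $\tX$ preserves admissibility and $\|\tX-\tX_0\|_2$, so we may assume $s_1>0$. Then $\delta$ is comparable to $s_1$. Along the model sweep from $\hat\xi$, the denominators in \eqref{eq:m1} are bounded away from zero. Each model update contracts the tensor with boundedly many pairs of vectors. Hence it is Lipschitz in the state and in the spectral norm of the tensor, uniformly in the padding.

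Applying Lemma~\ref{lem:model} to the $3J$ updates shows that all $A_n$ have full column rank. It also shows that the new state $\xi^+$, with its matrices $\Xi_n$ divided by $s_1$, differs from $\Phi(\hat\xi)$ by $O(\rho'+\eps_0)$. Thus
\[
\|\widehat{\xi^+}-\xi^*\|_*\le\vartheta\rho+O(\rho'+\eps_0),\qquad|s_1^+|/|s_1|=|\lambda|+O(\rho+\rho'+\eps_0).
\]
Choose $\rho$ small, and then $\rho'$ and $\eps_0$ much smaller. A sweep now maps $\mathfrak T$ into itself and at least halves $|s_1|$.

The state $\xi^*$ satisfies $\|v\|=1$ and $\Xi_1^\T v=0$. Multiplying its matrices $\Xi_n$ by a small $t>0$ therefore gives a point $\{U^\circ\}$ of $\mathfrak T$. The state is a locally Lipschitz function of the projectors $U_nU_n^\T$, with constants independent of the padding. So each unpadded point of $\mathfrak T$ is the center of a ball in $\mathfrak T$ whose radius does not depend on the padding. Decrease $\eps_0$ below the radius for $\{U^\circ\}$.

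\emph{Properties (a)--(d).} Consider a run that has formed only full-rank matrices $A_n$ and lies in $\mathfrak T$ after two sweeps. Its matrices $\Xi_n$ tend to zero linearly. When they vanish, admissibility makes the approximation equal to the padded inner block of $\tX$, whatever $v$ is. So the approximations converge linearly to that block.

We may assume $\eps_0\sqrt{K_1K_2K_3}\le1$, so that passing from $\tX_0$ to $\tX$ changes $\sqrt f$ by at most $1$. Then $\lim f\le c_0^2$. The last term of \eqref{eq:X0} has norm $\sqrt2\kappa$ and multilinear rank $(2,2,1)$, so $|\sqrt{f_{\sup}}-\sqrt2\kappa|\le c_0$. Monotonicity and \eqref{eq:kappa} give (b).

At each iterate after the second sweep, the span of $U_1$ contains a unit vector within $O(\rho+\rho'+\eps_0)$ of the $b$-plane. The span of $U_3$ contains a unit vector within $O(\rho')$ of $e_w$. The last term of \eqref{eq:X0} then gives $\|Y_2\|_2\ge\kappa-1$, provided $\rho,\rho',\eps_0$ were chosen small enough. With \eqref{eq:kappa}, this proves (c).

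For (d), the projection of the old spare column onto the new span of $U_1$ has norm at most
\[
\frac{\re\lambda}{|\lambda|}+O(\rho+\rho'+\eps_0).
\]
The first term equals $|\lambda|\re(1/\lambda)<\kappa^{-2}$, so the bound is less than $\sin\eps$ for small enough $\rho,\rho',\eps_0$.

Finally, at a limit point all $\Xi_n$ vanish. Admissibility makes the outer rows of every $A_n$ zero, so the point is stationary. The inequalities in (b) and (c) pass to the limit. Since $\eps<\frac12-\eps$, the factor $U_2$ does not span a leading singular subspace there, and the point is a strict saddle.
\end{proof}

\noindent\textbf{Remark.}
The proof of \cite[Theorem 2]{hoqri} uses the assertion that the distance between consecutive factor subspaces tends to zero. Property (d) shows that this can fail, even though every QR factorization in the run has full rank. The conclusion of that theorem is not contradicted, since our limit points are stationary. In fact, the gradient and the increments of $f$ tend to zero linearly, so a stopping test based on either one reports success.

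\subsection{Random and HOSVD initializations}

The region $\mathfrak T$ is small. We now add entries of small spectral norm that lead the standard initializations into it. We make no attempt to optimize the size of the resulting tensors.

\begin{theorem}\label{thm:init}
Assume \eqref{eq:ranks}, and let $J\ge1$ and $0<\eps<\frac14$.
\begin{enumerate}
\item[(i)] There is a tensor on which HOQRI with HOSVD initialization is $\eps$-trapped.
\item[(ii)] There is a tensor on which HOQRI with random initialization is $\eps$-trapped with probability at least $1-\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both tensors have the form $\tX_0+\Delta$, with $\tX_0$ padded. Every nonzero of $\Delta$ has at least two padding indices, so the sum is admissible. Call the original coordinates of $\tX_0$ \emph{old}.

(i) Fix $0<\beta<\eps_0/3$. For each mode $n$ and each column of $U_n^\circ$, add $m$ rank-one terms of weight $\beta$. Each has that column in mode $n$ and padding unit vectors in the other two modes. Use each padding coordinate exactly once. Then $\|\Delta\|_2\le3\beta$ and
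\[
X_{(n)}X_{(n)}^\T=\big((\tX_0)_{(n)}(\tX_0)_{(n)}^\T+m\beta^2U_n^\circ U_n^{\circ\T}\big)\oplus\beta^2I ,
\]
with the first summand restricted to the old coordinates. As $m\to\infty$, the leading subspace tends to the span of $U_n^\circ$, and Theorem~\ref{thm:trap} applies.

(ii) \emph{The tensor.} Put $Q_2=U_2^\circ$ and $Q_3=U_3^\circ$. Only their first columns have nonzero outer entries, and their $a$-rows vanish. Consider $Y_1$ for $\tX_0$ at these factors. Each of its rows, viewed as a $K_2\times K_3$ matrix, is a multiple of $E_{11}$, of $E_{12}$, or of one of the last $K_1-2$ mode-1 slices of $\tC$. So $Y_1$ has rank at most $K_1$. Since $A_1$ has full column rank, the update of mode 1 returns a basis $Q_1$ of the range of $Y_1$. Let
\[
\tS=\tX_0\times\{Q_1^\T,Q_2^\T,Q_3^\T\},\qquad\text{so that}\qquad Y_1=Q_1S_{(1)} .
\]
Then $S_{(1)}$ has full row rank. So do $S_{(2)}$ and $S_{(3)}$ if the number $t$ defining $\{U^\circ\}$ is small, because their Gram matrices tend to $\Lambda_2$ and $\Lambda_3$ as $t\to0$. Completing the sweep for $\tX_0$ gives a point $(Q_1,Q_2^+,Q_3^+)$ of $\mathfrak T$.

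Let $\beta$ be the reciprocal of a large integer, and let $m=\beta^{-26}$. Add $K_n$ padding coordinates to mode $n$, and let their unit vectors form the matrix $N_n$. Also add \emph{bulk} coordinates $e_{ij}$ to mode 2 and $e_j$ to mode 3, for $i\le K_1$ and $j\le m$. Define
\[
\Delta=\beta^2\,\tS\times\{N_1,\,N_2+Q_2,\,N_3\}+\beta^3\,\tS\times\{N_1,N_2,Q_3\}+\beta^9\sum_{i,j}(N_1e_i)\otimes e_{ij}\otimes e_j .
\]
The last sum has spectral norm one, so $\|\Delta\|_2=O(\beta^2)$. By the proof of Theorem~\ref{thm:trap}, it suffices to show two things with probability tending to one as $\beta\to0$. All $A_n$ in the first two sweeps must have full column rank, and these sweeps must end at $(Q_1,Q_2^+,Q_3^+)+o(1)$.

From now on, $O(\cdot)$ and $o(1)$ are meant in probability. A matrix is \emph{nondegenerate} if the reciprocal of its smallest singular value is $O(1)$. We use the following observation six times. Suppose that, for positive scalars $\alpha$ and $\alpha'$,
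\[
Y_n=\alpha(\bar Y+o(1)),\qquad U_n^\T Y_n=\alpha'(\bar G+o(1)),
\]
where $\bar Y$ and $\bar G$ are $O(1)$ and $\bar Y\bar G^\T$ is nondegenerate. By Jensen's inequality for the spectral measure of $\bar Y^\T\bar Y$, the matrices $(\bar Y\bar Y^\T)^{j-1}\bar Y\bar G^\T$ with $j\le J$ are nondegenerate too. So all $J$ updates have full rank with probability tending to one. The new factor has the form $\alpha^{-1}Y_n\Theta$ with $\Theta=O(1)$, and it is within $o(1)$ of an orthonormal basis of $(\bar Y\bar Y^\T)^{J-1}\bar Y\bar G^\T$.

Let $\Omega_n$ be the initial Gaussian matrices, and take $U_n=\Omega_n(\Omega_n^\T\Omega_n)^{-1/2}$. The non-bulk rows of $U_2$ and $U_3$ are $O(m^{-1/2})=O(\beta^{13})$.

\emph{First sweep, mode 1.} The bulk term contributes $K_1^{-1/2}\beta^{22}N_1(Z_0+o(1))$ to $Y_1$. By the central limit theorem, $Z_0$ tends in law to a standard Gaussian $K_1\times K_2K_3$ matrix. All other terms are $O(\beta^{26})$. The matrix $U_1^\T N_1$ is almost surely invertible and has a fixed distribution. The observation gives $U_1=N_1+O(\beta^4)$.

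\emph{First sweep, mode 2.} Let $Z=N_3^\T\Omega_3$. Let $W$ be the Kronecker product of $I_{K_1}$ with the polar factor of the bulk rows of $\Omega_3$, placed in the bulk rows of mode 2. It has orthonormal columns. The bulk rows of $Y_2$ are $\beta^9W(I+o(1))$, and the other rows are
\[
\beta^{15}\big((N_2+Q_2)(\tS\times_3Z^\T)_{(2)}+o(1)\big),
\]
since the second term of $\Delta$ contributes $O(\beta^{16})$ and $\tX_0$ contributes $O(\beta^{17})$. Define a tensor $\tT$ by $T_{(2)}=\Omega_2^\T W$. It is standard Gaussian and independent of $Z$, and $\Omega_2^\T Y_2=\beta^9(T_{(2)}+o(1))$. Put
\[
\hat T_{(2)}=(T_{(2)}T_{(2)}^\T)^{-1/2}T_{(2)},\qquad\Gamma=(\tS\times_3Z^\T)_{(2)}\hat T_{(2)}^\T,\qquad\tS'=\tS\times_2\Gamma^\T .
\]
The observation applies with $\bar Y=W$, and we can take $\Theta=\hat T_{(2)}^\T+o(1)$. The non-bulk rows of the new $U_2$ are $\beta^6((N_2+Q_2)\Gamma+o(1))$, and the core is now $\beta^9(\hat\tT+o(1))$.

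We claim that $\Gamma$ and $S'_{(3)}\hat T_{(3)}^\T$ are almost surely invertible. For $\Gamma$, this amounts to $\det\big((\tS\times_3Z^\T)_{(2)}T_{(2)}^\T\big)\ne0$, a polynomial condition that holds at $(Z,\tT)=(I,\tS)$. Next, $S'_{(3)}\hat T_{(3)}^\T=S_{(3)}(\hat\tT\times_2\Gamma)_{(3)}^\T$. The tensor $\hat\tT\times_2\Gamma$ is a rational function of $(Z,\tT)$ and equals $\tS$ at $(I,\tS)$. This proves the claim. The law of $(Z,\tT)$ does not depend on $\beta$, so both matrices are nondegenerate.

\emph{First sweep, mode 3.} The $N_3$-rows of $Y_3$ are $2\beta^8(S'_{(3)}+o(1))$, and the bulk rows are $O(\beta^9)$. The old rows are $\beta^9(Q_3S'_{(3)}+o(1))$, since $\tX_0$ contributes only $O(\beta^{10})$. The observation applies with $\bar Y=N_3S'_{(3)}$ and $\bar G=\hat T_{(3)}$. In a suitable basis, the new factor is $U_3=N_3+o(1)$, and its old rows are $\frac12\beta(Q_3+o(1))$.

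\emph{Second sweep, mode 1.} The old rows of $Y_1$ are $\frac12\beta^7(Q_1S'_{(1)}+o(1))$, and its $N_1$-rows are $2\beta^8(S'_{(1)}+o(1))$. Since $U_1=N_1+O(\beta^4)$, the observation applies with $\bar Y=Q_1S'_{(1)}$ and $\bar G=S'_{(1)}$. It gives $U_1=Q_1+o(1)$.

\emph{Second sweep, mode 2.} Let $\bar Y$ be the matrix $Y_2$ of $\tX_0$ at $(Q_1,Q_3)$. The contribution of $\Delta$ to $Y_2$ is $O(\beta^2)$, and $O(\beta^9)$ in the bulk rows. Hence
\[
Y_2=\tfrac12\beta(\bar Y+o(1)),\qquad U_2^\T Y_2=\tfrac12\beta^7(\Gamma^\T Q_2^\T\bar Y+o(1)).
\]
The invertible matrix $\Gamma$ does not affect the resulting span, so the new factor is $Q_2^++o(1)$.

\emph{Second sweep, mode 3.} Let $\bar Y$ now be the matrix $Y_3$ of $\tX_0$ at $(Q_1,Q_2^+)$. The padding rows of $Y_3$ are $O(\beta^2)$. Hence $Y_3=\bar Y+o(1)$ and $U_3^\T Y_3=\frac12\beta(Q_3^\T\bar Y+o(1))$. The new factor is $Q_3^++o(1)$, as required.
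\end{proof}

\subsection{Convergence with a shift}

The trap needs a factor that keeps moving while the objective stalls. A shift prevents this, and costs one matrix addition per update. Shifts of this kind go back to the shifted power method \cite{km}, and convergence of the shifted Tucker iteration is due to Li and Zhang \cite{lizhang}. We include the short argument for saddle avoidance, which follows the method of \cite{lee}, to show that no lower bound on the shift is needed.

\begin{theorem}\label{thm:shift}
Take $J=1$ and replace $A_n$ by $A_n+\mu U_n$ for a fixed $\mu>0$. For every tensor and almost every starting point, the factor subspaces converge to a stationary point that is not a strict saddle. In particular, each limiting factor spans a leading singular subspace of its matrix $Y_n$.
\end{theorem}

\begin{proof}
Identify factors with their projectors $P_n=U_nU_n^\T$, which form a compact analytic manifold. An update applies the invertible matrix $H=Y_nY_n^\T+\mu I$, which depends only on the other two factors. So the sweep $\Psi$ is a diffeomorphism. It fixes every stationary point.

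Take the polar factor of $HU_n$ as $U_n^+$, so that $\tr\big((U_n^+-U_n)^\T HU_n\big)\ge0$. Expanding $\tr(U^\T HU)$ around $U_n$ shows that $f$ increases by at least $\mu\|U_n^+-U_n\|^2\ge\frac\mu4\|P_n^+-P_n\|^2$. The partial gradient is a constant multiple in norm of $(I-P_n)HU_n=(P_n^+-P_n)HU_n$. Since $\grad f$ is Lipschitz, there is $c>0$ such that
\begin{equation}\label{eq:ascent}
f(\Psi(P))-f(P)\ge c\|\Psi(P)-P\|^2,\qquad\|\Psi(P)-P\|\ge c\|\grad f(P)\| .
\end{equation}
For an analytic function on a compact analytic submanifold, these inequalities imply that every orbit converges to a stationary point \cite[Proposition 2.2 and Theorem 2.3]{su}.

At a strict saddle, let $\mathsf H$ be the Hessian of $f$, let $\mathsf L$ be the differential of $\Psi$, and put $g(d)=\ip d{\mathsf Hd}$. Expanding \eqref{eq:ascent} gives
\[
g(\mathsf Ld)-g(d)\ge2c\|\mathsf Ld-d\|^2\ge2c^3\|\mathsf Hd\|^2\ge c'g(d)
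\]
for some $c'>0$. Starting from $d$ with $g(d)>0$, the values $g(\mathsf L^kd)$ grow exponentially. So $\mathsf L$ has an eigenvalue of modulus greater than one. For a $C^1$ self-map of a manifold with everywhere invertible differential, the points converging to such fixed points form a null set \cite[Theorem 2]{lee}.
\end{proof}

\section{Conclusions}

The stationarity guarantee for HOQRI cannot be upgraded to second-order stationarity, or to any positive fraction of the optimal objective that depends only on the target rank. This remains so with random or HOSVD initialization, and with any fixed number of QR steps per update. The cause is a spare factor column whose rotation hides a large singular value from the power step. Any positive shift restores almost sure avoidance of strict saddles. Our tensors rely on a set of exact zeros, as sparse data may have. We do not know whether a generic dense tensor can trap a set of starting points of positive measure.

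\appendix
\section{Supporting results for Section 4.2}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Use the orthonormal bases $\left[\begin{smallmatrix}I\\ \Xi_n\end{smallmatrix}\right](I+\Xi_n^\T\Xi_n)^{-1/2}=\left[\begin{smallmatrix}I\\ \Xi_n\end{smallmatrix}\right]+O(\delta^2)$, with the spare column appended in mode 1. Each $Y_n$ has boundedly many columns, and each column is $\tX$ contracted with two vectors. So all estimates below depend only on $M$ and the target rank.

\emph{Modes 2 and 3.} Split the rows of $Y_2$ into inner and outer. Split its columns according to whether they involve the spare column. By admissibility,
\[
Y_2=\begin{bmatrix}C_{(2)}&(\tR^{13}\times_1v^\T\times_3\Xi_3^\T)_{(2)}\\[2pt]
(\tR^{12}\times_1\Xi_1^\T+\tR^{23}\times_3\Xi_3^\T)_{(2)}&(\tR^{12}\times_1v^\T)_{(2)}+O(\delta)\end{bmatrix}+O(\delta^2).
\]
Therefore $[\,I\ \ \Xi_2^\T\,]Y_2=[\,C_{(2)}\ \ (\tF\times_1v^\T)_{(2)}\,]+O(\delta^2)$. Multiplying $Y_2$ by the transpose of this matrix gives $A_2$, up to an invertible right factor. The inner rows of the product are $\Lambda_2+O(\delta^2)$. Its outer rows are the right-hand side of \eqref{eq:m2} plus $O(\delta^2)$. This proves the claim for mode 2, and mode 3 is symmetric.

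\emph{Mode 1.} The inner rows of $Y_1$ form a matrix $T=C_{(1)}+O(\delta^2)$, and the outer rows are $F_{(1)}+O(\delta^2)$. Write the outer rows as $HT+\tilde D$ with $\tilde DT^\T=0$. Then
\[
H=F_{(1)}C_{(1)}^\T\Lambda_1^{-1}+O(\delta^2),\qquad\tilde D=D+O(\delta^2),
\]
and both matrices are $O(\delta)$. Up to invertible row operations, $U_1^\T Y_1$ consists of the rows $(I+\Xi_1^\T H)T+\Xi_1^\T\tilde D$ and $v^\T HT+v^\T\tilde D$. Further row operations turn them into
\[
T+\Theta\tilde D\quad\text{and}\quad\tilde v^\T\tilde D,\qquad\text{where}\quad\Theta=(I+\Xi_1^\T H)^{-1}\Xi_1^\T,\quad\tilde v=v-\Theta^\T H^\T v=v+O(\delta^2).
\]
Consequently, up to an invertible right factor,
\[
A_1=\begin{bmatrix}TT^\T&0\\ HTT^\T+\tilde D\tilde D^\T\Theta^\T&\tilde D\tilde D^\T\tilde v\end{bmatrix}.
\]
Here $\tilde D\tilde D^\T\tilde v=DD^\T v+O(\delta^3)$, which is nonzero by assumption. So $A_1$ has full column rank, and the new spare column is $v^++O(\delta)$. The other columns span the graph of $H+O(\delta^3)$. Projecting this matrix orthogonally to the new spare column gives $\Xi_1^++O(\delta^2)$, as in \eqref{eq:m1}.
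\end{proof}

\begin{thebibliography}{99}
\bibitem{hosvd} L.~De Lathauwer, B.~De Moor, and J.~Vandewalle. A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 21:1253--1278, 2000.
\bibitem{hooi} L.~De Lathauwer, B.~De Moor, and J.~Vandewalle. On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors. \emph{SIAM J. Matrix Anal. Appl.}, 21:1324--1342, 2000.
\bibitem{gpy} B.~Gao, R.~Peng, and Y.-x.~Yuan. Low-rank optimization on Tucker tensor varieties. arXiv:2311.18324.
\bibitem{jkkw} R.~Jin, J.~Kileel, T.~G. Kolda, and R.~Ward. Scalable symmetric Tucker tensor decomposition. arXiv:2204.10824.
\bibitem{kp} J.~Kileel and J.~M. Pereira. Subspace power method for symmetric tensor decomposition. arXiv:1912.04007.
\bibitem{kl} O.~N. Kirillov and M.~Levi. Rotating saddle trap as Foucault's pendulum. \emph{Amer. J. Phys.}, 84:26--31, 2016.
\bibitem{kolda} T.~G. Kolda and B.~W. Bader. Tensor decompositions and applications. \emph{SIAM Rev.}, 51:455--500, 2009.
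\bibitem{km} T.~G. Kolda and J.~R. Mayo. Shifted power method for computing tensor eigenpairs. \emph{SIAM J. Matrix Anal. Appl.}, 32:1095--1124, 2011.
\bibitem{kdl} P.~M. Kroonenberg and J.~de Leeuw. Principal component analysis of three-mode data by means of alternating least squares algorithms. \emph{Psychometrika}, 45:69--97, 1980.
\bibitem{gs} P.~M. Kroonenberg, J.~M.~F. ten Berge, P.~Brouwer, and H.~Kiers. Gram--Schmidt versus Bauer--Rutishauser in alternating least-squares algorithms for three-mode principal component analysis. \emph{Comput. Statist. Quarterly}, pages 81--87, 1989.
\bibitem{lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176:311--337, 2019.
\bibitem{lkb} E.~Levin, J.~Kileel, and N.~Boumal. Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. \emph{Math. Program.}, 199:831--864, 2023.
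\bibitem{lizhang} J.~Li and S.~Zhang. Polar decomposition based algorithms on the product of Stiefel manifolds with applications in tensor approximation. arXiv:1912.10390.
\bibitem{lwy} R.-C. Li, L.~Wang, and M.~Yang. Convergence analysis of two alternating iterative schemes for Tucker decomposition. arXiv:2605.17793, 2026.
\bibitem{su} R.~Schneider and A.~Uschmajew. Convergence results for projected line-search methods on varieties of low-rank matrices via \L{}ojasiewicz inequality. \emph{SIAM J. Optim.}, 25:622--646, 2015.
\bibitem{hoqri} Y.~Sun, A.~Bhat, C.~Wang, and K.~Huang. HOQRI: Higher-order QR iteration for low multilinear rank approximation of large and sparse tensors. arXiv:2510.16930, 2025.
\bibitem{xu} Y.~Xu. On the convergence of higher-order orthogonal iteration. \emph{Linear Multilinear Algebra}, 66:2247--2265, 2018.
\end{thebibliography}
\end{document}
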